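# Meta-Learning Bandits Against Adversaries That React

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for meta-learning adversarial multi-armed bandits assume that the adversary ignores the learner during each task. We determine what is achievable when it can react after $\tau$ rounds. Task similarity is measured by the true optima-in-hindsight, with no gap assumption. Up to one logarithmic factor, we characterize the asymptotic task-averaged regret for every $\tau$, every distribution of optimal arms, and every level of regret accepted on tasks that share an optimum. In particular, with $d$ arms, $m\ge d$ rounds per task and $s\ge2$ arms that are ever optimal, the minimax rate is $\tilde\Theta(\min\{m\sqrt{s/\tau},\sqrt{dm}\})$. Against a fully adaptive adversary, no number of tasks improves on the single-task rate, even if the same two arms solve all of them. We also prove impossibility results for linear bandits on the Euclidean ball and for bandit shortest paths. The lower bounds use adversaries that move the optimum without changing the law of the learner's observations.

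## 1 Introduction

Bandit algorithms often run in environments that respond to them. Competitors adjust to a seller's prices, and traffic adjusts to a router's choices. On a single task this costs almost nothing: with $d$ arms and $m$ rounds, regret $\tilde O(\sqrt{dm})$ is attainable whether or not the adversary watches the learner (Auer et al., 2002).

Balcan, Harris, Khodak and Wu (2022) asked what can be gained from facing $T$ adversarial tasks in sequence. They set two goals: keep the single-task rate in the worst case, and do much better when the tasks have similar optima. Their bounds assume an oblivious adversary and depend on the optima *estimated* by the algorithm. They left guarantees in terms of the true optima as an open direction.

We characterize such guarantees, and find that they are governed by the adversary's **reaction time** $\tau$, the number of rounds it needs to respond to an action. Let $p_{(1)}\ge\dots\ge p_{(d)}$ be the frequencies with which the arms are optimal. Let $C$ be a meta-learner's worst-case task-averaged regret when one arm is optimal on every task. Then its worst-case task-averaged regret at frequencies $p$ is at least a constant times

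$$
C+\sum_{j\ge2}\min\Big\{m\,p_{(j)},\ \ \frac{dm}{C}\,p_{(j)},\ \ m\sqrt{p_{(j)}/\tau}\Big\},\tag{1}
$$

for every $T$. Conversely, for each $C\in[1,m]$, one algorithm attains (1) for all $p$ as $T\to\infty$, up to a factor $O(\log dm)$.

The three terms in the minimum correspond to three ways of treating an arm. The learner can ignore it, cover it by exploring all $d$ arms on every task, or learn that it matters and reassess it every $\tau$ rounds. The lower bound says that there is no better option.

Our contributions are the following.

1. We construct adversaries that change the optimum-in-hindsight while preserving the exact law of the feedback (Theorems 3.1 and 5.1). Since nothing leaks, the resulting lower bounds do not weaken as $T$ grows.
2. For multi-armed bandits (MAB) we prove both directions of (1) (Theorems 4.1 and 4.2). It follows that the two goals above conflict. A meta-learner that keeps regret $O(\sqrt{dm})$ against adversaries reacting a large constant number of times per task has regret $\Omega(\sqrt{dm})$ on some oblivious tasks that all share one optimum.
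3. For bandit linear optimization (BLO) on the ball and on paths, we show that near-optimal robustness to adaptive adversaries forces nearly the single-task rate even on identical stochastic tasks with a known distribution.

## 2 Related work

The closest work is that of Balcan et al. (2022), Osadchiy et al. (2022) and Khodak et al. (2023). The last of these obtains bounds in terms of the Tsallis entropy of the true optima, assuming a gap between the two best arms. Azizi et al. (2022) compete with the best $s$ arms without a gap, with asymptotic task-averaged regret $\tilde O(s\sqrt{sm})$. These results take the losses of a task to be fixed before it starts, which is the case $\tau=m$ here. Li et al. (2026) study meta-learning of adversarial linear contextual bandits.

On a single task, Lattimore (2015) determined the price of favoring one arm, and Auer and Chiang (2016) showed that adaptive adversaries limit best-of-both-worlds guarantees. Marinov and Zimmert (2021) and Qian and Wei (2026) showed that adaptive adversaries prevent adaptation to the number of switches, which is possible against oblivious ones (Zhang, 2026). Our hard instances share a feature with those of Marinov and Zimmert: a safe arm, and a slightly better arm that is withdrawn when explored.

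Those arguments compare environments that are hard to distinguish in one run. Here that is not enough, because a meta-learner can spend a vanishing fraction of its tasks detecting any fixed statistical difference. We need exact indistinguishability. The idea of using private information without revealing it goes back to the non-revealing strategies of Aumann and Maschler (1995) and the informed trader of Kyle (1985). Our linear construction resembles stochastic localization (Eldan, 2013).

Our algorithm uses implicit exploration (Neu, 2015), expert-specific step-sizes (Bubeck et al., 2017) and bandit-over-bandit tuning (Cheung et al., 2019). Combining bandit algorithms can starve them of feedback (Agarwal et al., 2017). We avoid this by stacking them in layers with fixed shares of the feedback.

## 3 Hiding optima from bandit algorithms

On round $i\in[m]$ of task $t\in[T]$ the learner plays $a_{t,i}$ and observes only $\ell_{t,i}(a_{t,i})$. Until Section 5, actions lie in $[d]$ with $d\ge2$ and losses lie in $[0,1]$. The **transcript** is the sequence of actions and observed losses.

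An adversary has **reaction time** $\tau\in[m]$ if $\ell_{t,i}$ is a function of a private random seed, the actions in earlier tasks, and the actions $a_{t,j}$ with $j\le i-\tau$. Thus $\tau=1$ is the usual adaptive adversary. An adversary is **oblivious** if the losses depend on the seed alone. The learner knows $d,m,T$ and $\tau$.

Let $a_t^*$ minimize $\sum_i\ell_{t,i}(a)$, with ties going to the smallest index. The **task-averaged regret** and the **profile** of the optima are

$$
\bar R=\frac1T\,\mathbb E\sum_{t=1}^T\sum_{i=1}^m\big(\ell_{t,i}(a_{t,i})-\ell_{t,i}(a_t^*)\big),
\qquad
\bar p(a)=\frac1T\sum_{t=1}^T\Pr(a_t^*=a).
$$

### 3.1 Adversaries that leave no trace

Fix an arm and a sequence of blocks $b=1,\dots,B$ of rounds within a task. In block $b$ the adversary gives the arm a **regime** $\xi_b$ from a finite set. In each round of the block, the arm's loss is drawn afresh with density $\varphi_{\xi_b}$.

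The arm's **record** $r_b$ lists its pulls in the blocks before $b$, together with the observed losses. A **strategy** chooses $\xi_b$ as a function of $r_b$ and a seed. Its **weights** are

$$
Q(r_b,\xi)=\mathbb E_{\rm seed}\Big[1_{\xi_b=\xi}\prod_{c<b}\ \prod_{y\text{ observed in block }c}\varphi_{\xi_c}(y)\Big],
$$

where the record is held fixed. We write $Q(r_b)$ for the same expression without the indicator.

Suppose that arms and tasks use independent seeds. Only one arm is observed per round. Hence the density of the transcript is the product of the learner's action probabilities and one factor $Q(r_{B+1})$ for each arm and task. This holds even if the arms share noise within a round. Replacing a strategy by another with the same weights therefore changes neither the law of the transcript nor the marginal law of any regime.

**Theorem 3.1.** *Fix a strategy with weights $Q$ and a target regime $\xi^\star$, and let $P(r)=\prod_{y\in r}\varphi_{\xi^\star}(y)$. There is a strategy with the same weights that draws $U$ uniformly from $[0,1]$ and chooses $\xi^\star$ in block $b$ whenever*

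$$
U\le w_b:=\min_{c\le b}\frac{Q(r_c,\xi^\star)}{P(r_c)} .
$$

*Ratios with zero denominator are read as $+\infty$.*

*Proof sketch.* The event $U\le w_b$ uses weight $w_bP(r_b)$, which fits inside $Q(r_b,\xi^\star)$. Outside this event, we draw the regime in proportion to the unused weight. ∎

A favorable regime that occurs sporadically can thus be made to last for a whole task, unless the learner collects substantial evidence about the arm *during that task*. Full proofs are in the appendices.

### 3.2 A meta-algorithm for reactive adversaries

Our base-learner is online mirror descent (OMD) over experts $\{0,1,\dots,d\}$. Expert $a\ge1$ recommends arm $a$, and expert $0$ defers to another learner.

Let $\delta=(2dm)^{-6}$. Let $\mathcal X$ be the set of distributions over experts with all entries at least $\delta$, and let $u_e\in\mathcal X$ give mass $\delta$ to every expert other than $e$. For step-sizes $\eta=(\eta_0,\dots,\eta_d)$, define

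$$
D_\eta(x\|x')=\sum_e\frac1{\eta_e}\Big(x(e)\log\frac{x(e)}{x'(e)}-x(e)+x'(e)\Big).
$$

Let $\Theta$ be the finite set of pairs $(f,\eta)$ in which $f$ is an expert, each $\eta_e$ lies in the grid $\{2^j/(dm):j=0,1,\dots\}\cap(0,2]$, and $\eta_f=\max_e\eta_e$.

> **Algorithm 1** (inputs $\tau$ and $C\in[1,m]$)
>
> Let $K$ be the least even integer with $2^K>m$, and let $\omega_k=2^{k-1}/(2^K-1)$ for $k\in[K]$. Cut each task into $\lceil m/\tau\rceil$ blocks of length at most $\tau$. Maintain $K$ base-learners, called layers, each with its own state $x\in\mathcal X$ and step-sizes $\eta$.
>
> - Odd layers are **slow**. They use $\eta_e=\gamma:=C/(dm)$ for all $e$, start from the uniform distribution, and are never reset.
> - Even layers are **fast**. Each runs its own copy of Exp3 over $\Theta$. At the start of a block, Exp3 draws $(f,\eta)$ and the layer resets $x$ to $u_f$. At the end of the block, Exp3 receives the total loss that this layer observed, divided by $m$.
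>
> On each round:
>
> 1. Set $a^{(0)}=1$. For $k=1,\dots,K$, layer $k$ draws $e^{(k)}$ from its state. It recommends $a^{(k)}=a^{(k-1)}$ if $e^{(k)}=0$, and $a^{(k)}=e^{(k)}$ otherwise.
> 2. Draw $k\sim\omega$ independently, play $a^{(k)}$, and observe its loss $y$.
> 3. Update only layer $k$:
> $$\hat\ell(e)=\frac{y\,1_{e=e^{(k)}}}{\omega_kx(e)+\eta_e},\qquad x\leftarrow\arg\min_{x'\in\mathcal X}\ \langle\hat\ell,x'\rangle+D_\eta(x'\|x).$$

Fast layers learn which arms are often optimal, using blocks too short for the adversary to respond. Slow layers cover the arms that are rarely optimal. Within a block, a layer can influence neither the losses nor the layers below it, which makes its tuning valid.

## 4 Multi-armed bandits

For $C>0$ and a distribution $p$ on $[d]$, let $\lambda=m\min\{1,d/C\}$ and

$$
V_{\tau,C}(p)=\sum_{j\ge2}\min\Big\{\lambda p_{(j)},\ m\sqrt{p_{(j)}/\tau}\Big\}.
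$$

Call a meta-learner **$C$-consistent** if $\bar R\le C$ against every oblivious adversary under which arm 1 is the unique optimum of every task.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for all $d,m,T,\tau,C$ and $p$. For every $C$-consistent meta-learner, some adversary with reaction time $\tau$ has $\bar p_{(j)}\le p_{(j)}$ for all $j\ge2$ and forces*

$$\bar R\ge c\,V_{\tau,C}(p).$$

**Theorem 4.2.** *For every $C\in[1,m]$ and every adversary with reaction time $\tau$, Algorithm 1 satisfies*

$$
\bar R\le O(\log dm)\big(C+V_{\tau,C}(\bar p)\big)+o_T(1).
$$

*The last term does not depend on the adversary, and it is $O(T^{-1/2})$ for fixed $d$ and $m$.*

Together, these theorems describe the whole trade-off. Take any meta-learner whose smallest consistency level is $C\ge1$. Its worst-case regret over the adversaries with $\bar p_{(j)}\le p_{(j)}$ for all $j\ge2$ is at least $\max\{C,cV_{\tau,C}(p)\}$. Algorithm 1 asymptotically matches this within $O(\log dm)$, simultaneously for all $p$.

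We first specialize to the main example of Balcan et al.

**Corollary 4.1.** *Let $2\le s\le d$. Consider adversaries with reaction time $\tau$ whose optima all lie in a fixed unknown set of $s$ arms. For every $T$, the minimax task-averaged regret is at least a constant times*

$$
\min\big\{m,\ m\sqrt{s/\tau},\ \sqrt{dm}\big\}.
$$

*As $T\to\infty$, it is at most $O(\log dm)$ times this quantity.*

An adversary that can react $m/\tau$ times per task thus multiplies the effective number of arms by $m/\tau$. Once $\tau\le sm/d$, the single-task lower bound returns. In particular, the oblivious rate $\tilde O(\sqrt{sm})$ fails against adaptive adversaries already for $s=2$.

When one arm solves every task, vanishing regret is possible for a learner that is promised this. Without the promise, it is incompatible with robustness.

**Corollary 4.2.** *There is an absolute constant $c_1>0$ such that the following holds for every $T$. Let $\rho\ge1$ and $\max\{d,\tau\}\le c_1m/\rho^2$. If a meta-learner has $\bar R\le\rho\sqrt{dm}$ against all adversaries with reaction time $\tau$, then it is not $C$-consistent for any $C<c_1\sqrt{dm}/\rho$.*

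For $\tau=1$ there is also an instance-dependent version. A robust meta-learner must repeat exploration of the order required by Lai and Robbins (1985) from task to task, even if it knows the loss distributions.

**Theorem 4.3.** *Fix $\alpha\in(0,1)$ and means with $0<\mu_1<\mu_a<1$ for all $a\ge2$. Suppose that a meta-learner has $\bar R\le m^\alpha$ against all adaptive adversaries. If all losses are independent Bernoulli variables with these means, then its expected number of pulls of arm $a\ge2$, averaged over tasks, is at least*

$$
\big(1-\alpha-o_m(1)\big)\frac{\log m}{\mathrm{kl}(\mu_a,\mu_1)},
$$

*uniformly in $T$.*

## 5 Bandit linear optimization

Now the learner plays $x\in\mathcal K\subset\mathbb R^d$ and observes $y=\langle\ell,x\rangle\in[-1,1]$. One observation mixes many coordinates, so we can no longer hide information arm by arm. Instead, we shift the losses toward the part of a hidden vector that the learner has not yet predicted.

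**Theorem 5.1.** *Let $\nu_u$, for $u\in\mathbb R^n$ with $\|u\|_2\le2\sqrt n$, be distributions over loss vectors. Suppose that for each action $x$, the law of $y$ under $\nu_u$ has density $1+\langle u,g(x,y)\rangle$ with respect to its law under $\nu_0$. Fix a meta-learner, and let*

$$\bar I=\frac1T\,\mathbb E\sum_{t,i}\|g(x_{t,i},y_{t,i})\|_2^2$$

*when all losses are i.i.d. from $\nu_0$. Then there is an adaptive adversary that draws $z_t\in\{\pm1\}^n$ at the start of each task and draws $\ell_{t,i}\sim\nu_{u_{t,i}}$ on each round, such that the transcript has the same law as under i.i.d. $\nu_0$ and*

$$
\frac1{mT}\sum_{t,i}\mathbb E\langle z_t,u_{t,i}\rangle\ge\frac n5-6\bar I .
$$

We apply this to the two domains considered by Balcan et al. For losses drawn i.i.d. from $\nu_0$, let $C$ denote the task-averaged expected regret against the action with the least mean loss. In both corollaries, $\nu_0$ depends only on $d,m$ and $R$, so the learner may know it.

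**Corollary 5.1.** *Let actions and losses lie in the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$, and let $0<R\le m/(44d)$. There is a distribution $\nu_0$ on which every meta-learner with $\bar R\le R$ against adaptive adversaries has $C=\Omega(dm/R)$, for every $T$.*

**Corollary 5.2.** *Consider bandit shortest paths on a chain of $d$ pairs of parallel edges, with $d$ even and path losses in $[-1,1]$, and let $0<R\le m/30$. There is a distribution $\nu_0$ on which every meta-learner with $\bar R\le R$ against adaptive adversaries has $C=\Omega(d^2m/R)$, for every $T$.*

Against adaptive adversaries, single-task algorithms attain $\tilde O(\sqrt{dm})$ on the ball (Mayo, 2026) and $\tilde O(d\sqrt m)$ on these paths (Zimmert and Lattimore, 2022). For large $m$, a meta-learner that preserves either guarantee must therefore pay the same rate, up to logarithms, on identical stochastic tasks.

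## 6 Conclusion

Obliviousness is nearly irrelevant to the minimax regret of one bandit task, but it determines how much can be transferred between tasks. For MAB we have characterized this dependence for all reaction times and all distributions of the true optima.

Our lower bounds hold for every $T$, whereas the matching upper bound is asymptotic. Its $o_T(1)$ term and its running time are exponential in $d$, and it requires knowledge of $\tau$. Removing these limitations remains open, as do closing the logarithmic gap and extending the full characterization to BLO.

## A Proof of Theorem 3.1

If $U\le w_b$, choose $\xi^\star$. Otherwise, use fresh randomness to choose $\xi$ with probability proportional to

$$Q(r_b,\xi)-w_bP(r_b)1_{\xi=\xi^\star}.$$

These numbers are nonnegative by the definition of $w_b$. If they all vanish, choose arbitrarily.

Let $\tilde Q$ be the weights of this strategy. Suppose that $\tilde Q(r_b)=Q(r_b)$, which holds for $b=1$. Since $w_b\le\dots\le w_1\le1$, the event $U\le w_b$ has probability $w_b$ for a fixed record, and it forces all earlier regimes to be $\xi^\star$. It therefore contributes $w_bP(r_b)$ to $\tilde Q(r_b)$. Its complement contributes $Q(r_b)-w_bP(r_b)$, which is exactly the normalizing constant above. Hence $\tilde Q(r_b,\xi)=Q(r_b,\xi)$ for all $\xi$.

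Multiplying by the likelihood under $\xi$ of the observations in block $b$, and summing over $\xi$, gives $\tilde Q(r_{b+1})=Q(r_{b+1})$. ∎

## B Proof of Theorem 4.1

Write $p_j=p_{(j)}$. We may assume $p_2>0$, since otherwise zero losses suffice. Let $c_0=10^{-6}$. For $j\ge2$ with $p_j>0$, set

$$
q_j=\frac{p_j}8\le\frac1{16},\qquad
\Delta_j=c_0\min\Big\{1,\frac dC,\frac1{\sqrt{\tau p_j}}\Big\},\qquad v_j=p_j\Delta_j .
$$

The $v_j$ are nonincreasing, and $m\sum_jv_j=c_0V_{\tau,C}(p)$. Keep only the indices $j\le1+\lfloor d/2\rfloor$, and let $v$ be the sum of their $v_j$. Then $mv\ge c_0V_{\tau,C}(p)/2$, so it suffices to force $\bar R\ge mv/128$.

Assign to each kept index a group $G_j\subset\{2,\dots,d\}$ of size

$$|G_j|=\Big\lceil\frac{(d-1)v_j}{2v}\Big\rceil\ge\frac{dv_j}{4v}.$$

These sizes sum to less than $(d-1)/2+d/2$, so the groups can be taken disjoint. In Steps 1–4 we assume $\tau\le m/4$.

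**Step 1: an oblivious adversary.** Place $B=2\lfloor m/(4\tau)\rfloor$ blocks of length $\tau$ in each task, each followed by $\tau$ idle rounds. Then $B\tau\ge m/4$. Outside the blocks, all losses are zero. The idle rounds ensure that every strategy in the sense of Section 3.1 has reaction time $\tau$.

In each round of a block, draw a fresh $Z$ with density $\varphi(z)=4\cos^2(2\pi(z-\frac12))$ on $[\frac14,\frac34]$. The losses are as follows.

- Arm 1 has loss $Z$.
- An arm in $G_j$ has loss $Z-\Delta_j$ in the *good* regime and $Z+2\Delta_j$ in the *bad* regime.
- All remaining arms have loss 1.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Since $\int((\sqrt\varphi)')^2=4\pi^2$, the two regimes of an arm in $G_j$ satisfy

$$H^2\le4\pi^2(3\Delta_j)^2\le h_j^2:=400\Delta_j^2 .$$

The **cover adversary** acts independently on each task and each arm $a\in G_j$. It draws a uniform parity $\sigma$. It makes the arm good independently with probability $2q_j$ in each block of parity $\sigma$, and bad in all other blocks. No arm is good in more than half of the blocks, so arm 1 is always the unique optimum. Hence $\bar R\le C$ under the cover.

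**Step 2: good regimes cannot be exploited.** Fix a task, a block and an arm $a\in G_j$. Condition on all parities and all other regimes. The remaining regime is good with some probability $\pi\le2q_j$. Let $n_1$ and $n_0$ be the expected numbers of pulls of $a$ in this block when it is good and bad, respectively. By Lemma B.1 below and $q_j\tau\Delta_j^2\le c_0^2/8$,

$$
\pi n_1\le(4q_j+6400\,q_j\tau\Delta_j^2)\,n_0\le(1-\pi)n_0 .
$$

In expectation, then, at least half of the pulls are bad. Relative to arm 1, a bad pull costs $2\Delta_j$ and a good pull gains $\Delta_j$.

Let $N_{t,a}$ count the pulls of $a$ within the blocks of task $t$, and let $\bar N_a=\frac1T\sum_t\mathbb EN_{t,a}$ under the cover. We obtain

$$
0\le\frac12\sum_j\sum_{a\in G_j}\Delta_j\bar N_a\le\bar R_{\rm cover}\le C.\tag{2}
$$

Let $a_j$ minimize $\bar N_a$ over $G_j$. The bound on $|G_j|$, the inequality $\Delta_j\le c_0d/C$ and (2) give

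$$
\sum_jv_j\Delta_j^2\bar N_{a_j}
\le\sum_j\frac{v_j\Delta_j}{|G_j|}\sum_{a\in G_j}\Delta_j\bar N_a
\le\frac{4v}d\cdot\frac{c_0d}C\cdot2C=8c_0v.\tag{3}
$$

**Step 3: hiding the optima.** In every task, replace the strategy of each $a_j$ by the one from Theorem 3.1, with the good regime as target. The law of the transcript is unchanged. By (2), the learner's expected total loss is still at least that of arm 1.

Arm $a_j$ can be optimal only if it is good in at least $2B/3$ blocks. Its expected number of good blocks is still $q_jB$, so Markov's inequality gives $\bar p(a_j)\le3p_j/16$. Apart from these arms, only arm 1 can be optimal, and it is the most frequent optimum. Thus $\bar p_{(j)}\le p_j$ for all $j\ge2$.

**Step 4: the hidden arms often win.** Fix $t$ and $j$. Let $Q_\sigma(r)$ be the weight of a record of $a_j$ under the cover, given parity $\sigma$. If block $b$ has parity $\sigma$, then

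$$Q(r_b,\text{good})=q_jQ_\sigma(r_b).$$

Let $A_\sigma$ be the event that $Q_\sigma(r_b)<P(r_b)/2$ for some $b\le B$. Let $W_{t,j}$ be the event that the arm's variable $U$ is at most $q_j/2$ and that neither $A_\sigma$ occurs. On $W_{t,j}$, the arm is good in every block.

Consider the following laws of the transcript through task $t$. The law $\mathbb Q_\sigma$ is that of the cover given parity $\sigma$ for this arm and task. The law $\mathbb P$ is that of the cover modified so that $a_j$ is good throughout task $t$. The factorization of Section 3.1 gives

$$\Pr(W_{t,j})=\frac{q_j}2\big(1-\mathbb P(A_{\rm odd}\cup A_{\rm even})\big).$$

At the start of block $b$, the likelihood ratio of $\mathbb Q_\sigma$ to $\mathbb P$ is $Q_\sigma(r_b)/P(r_b)$. Splitting $A_\sigma$ according to the first offending block gives $\mathbb Q_\sigma(A_\sigma)\le\mathbb P(A_\sigma)/2$. Hence

$$H^2(\mathbb Q_\sigma,\mathbb P)\ge(1-2^{-1/2})^2\,\mathbb P(A_\sigma)\ge\mathbb P(A_\sigma)/12 .$$

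On the other hand, condition on all regimes and apply Lemma B.1. By joint convexity of $H^2$, this gives $H^2(\mathbb Q_\sigma,\mathbb P)\le4h_j^2\,\mathbb E_{\mathbb Q_\sigma}N_{t,a_j}$. Summing over the two parities,

$$\mathbb P(A_{\rm odd}\cup A_{\rm even})\le96h_j^2\,\mathbb EN_{t,a_j}\le4\cdot10^4\,\Delta_j^2\,\mathbb EN_{t,a_j}.$$

The variables $U$ are independent across arms. So $W_{t,j}$ occurs together with some other $W_{t,k}$ with probability at most $\frac{q_j}2\sum_k\frac{q_k}2\le\frac{q_j}{32}$. On $W_{t,j}$, the optimum beats arm 1 by at least $B\tau\Delta_j$. Counting only the outcomes in which exactly one of these events occurs, and using (3),

$$
\bar R\ge B\tau\sum_j\Delta_j\frac{q_j}2\Big(\frac{15}{16}-4\cdot10^4\Delta_j^2\bar N_{a_j}\Big)
\ge\frac m4\cdot\frac v{16}\Big(\frac{15}{16}-0.32\Big)\ge\frac{mv}{128}.
$$

**Step 5: the case $\tau>m/4$.** Use a single block of length $\tau$, take $G_j=\{j\}$, and make arm $j$ good independently with probability $q_j$. This adversary is oblivious and has $\bar p(j)\le q_j$. The first computation in Step 2 shows that the learner's expected loss is at least that of arm 1. Arm $j$ is the only good arm with probability at least $7q_j/8$. Therefore $\bar R\ge\frac78\tau\sum_jq_j\Delta_j\ge mv/128$. ∎

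The following lemma is a form of Hellinger subadditivity (compare Jayram, 2009). We include a direct proof.

**Lemma B.1.** *Consider two environments in which each pull returns a fresh sample from a law determined by the round and the arm. Suppose that these laws agree outside a set of round-arm pairs, and that on this set they satisfy $H^2\le h^2$. Let $N$ count the pulls in the set. Then the transcript laws satisfy*

$$H^2(\mathbb P_0,\mathbb P_1)\le4h^2\,\mathbb E_0N.$$

*If $N\le\tau$ always, then also $\mathbb E_1N\le(2+8\tau h^2)\,\mathbb E_0N$.*

*Proof.* Let $\psi(L)=1/(1+L)$. For $L,z\ge0$,

$$
\psi(Lz)-\psi(L)=\frac{L(1-z)}{(1+L)^2}+\frac{L^2(1-z)^2}{(1+L)^2(1+Lz)}
\le\frac{L(1-z)}{(1+L)^2}+(1-\sqrt z)^2,
$$

because $L(1+\sqrt z)^2\le(1+Lz)(1+L)$ by Cauchy–Schwarz.

Work under $\mathbb P_0$. Let $L$ be the running likelihood ratio and $z$ its next factor. Conditionally on the past and the action, $\mathbb E_0z\le1$. So the expected increase of $\psi(L)$ is at most

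$$(1-\mathbb E_0z)+\mathbb E_0(1-\sqrt z)^2=2-2\,\mathbb E_0\sqrt z.$$

This is at most $h^2$ for a counted pull and is zero otherwise. Writing $\pi_0,\pi_1$ for the transcript densities and $L$ for the final ratio,

$$
h^2\,\mathbb E_0N\ge\mathbb E_0\psi(L)-\frac12=\frac14\int\frac{(\pi_0-\pi_1)^2}{\pi_0+\pi_1}\ge\frac14H^2(\mathbb P_0,\mathbb P_1).
$$

For the second claim, the triangle inequality in $L^2$ gives $\sqrt{\mathbb E_1N}\le\sqrt{\mathbb E_0N}+\sqrt\tau\,H(\mathbb P_0,\mathbb P_1)$. Square this and apply the first claim. ∎

## C Proof of Theorem 4.2

Let $\kappa=\log(1/\delta)$, $V=V_{\tau,C}(\bar p)$ and $B=\lceil m/\tau\rceil\le2m/\tau$. Note that $\lambda=\min\{m,1/\gamma\}$.

Let $R_k$ be the task-averaged regret of the recommendations $a^{(k)}$, evaluated on all rounds. For $A\subset[d]$, let $R_k(A)$ be the same quantity with task $t$ weighted by $1_{a_t^*\in A}$. The layer to follow is drawn independently, so

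$$\bar R=\sum_k\omega_kR_k.$$

We omit $o_T(1)$ terms below.

Let $a^\circ$ be a most frequent optimum. Define

$$
\mathcal H=\big\{a\ne a^\circ:\ m\sqrt{\bar p(a)/\tau}<\lambda\bar p(a)\big\},\qquad A=[d]\setminus(\mathcal H\cup\{a^\circ\}).
$$

These sets are deterministic, and $V=\sum_{a\in\mathcal H}m\sqrt{\bar p(a)/\tau}+\lambda\bar p(A)$.

**Slow layers.** Divide the tasks into windows of $dm$ tasks, the last possibly shorter. A window contains at most $(dm^2)^2$ intervals of rounds. By a union bound, the conclusion of Lemma C.1(a) below holds on all of them with probability at least $1-1/m$. Failures contribute at most 1 to the task-averaged regret. For odd $k$ we obtain

$$R_k\le R_{k-1}+O(C/\omega_k+\kappa),\tag{4}$$

$$R_k(A)\le O\big(C/\omega_k+\kappa\lambda\bar p(A)\big),\tag{5}$$

$$R_k\le O\big(C/\omega_k+\kappa+\kappa\lambda(1-\bar p(a^\circ))\big).\tag{6}$$

For (4), compare with expert 0 on each whole window, and use $\gamma dm=C\ge1$.

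For (5), compare with $a_t^*$ on each task with $a_t^*\in A$. Here we use that the $\zeta_i$ are nonnegative and that the regret on a task is at most $m$.

For (6), let $n$ be the number of tasks in a window with $a_t^*\ne a^\circ$. If $\lambda=1/\gamma$, split the window into at most $2n+1$ intervals on which the optimum is constant. If $\lambda=m$, compare with $a^\circ$ on the whole window and add $mn$.

**Fast layers.** Let $k$ be even and fix a block. Condition on the past and on all randomness other than this layer's Exp3 draw for the block. The losses in the block do not depend on that draw, because the block has length at most $\tau$. Neither do the recommendations of the lower layers, because each is updated only with the losses of its own recommendations.

For every $\theta\in\Theta$ we can therefore define the value $Y(\theta)$ of Lemma C.1 that the layer would obtain with $\theta$. The expert losses $L_e$ are the same as in the actual run. Exp3 faces the losses $\omega_kY(\theta)/m\in[0,1]$.

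Over $n$ steps, the expected regret of Exp3 against any fixed $\theta$ is at most $\sqrt{2n|\Theta|\log|\Theta|}$, even for adaptively chosen losses (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). With $n=TB$, this contributes $O(T^{-1/2})$ per task. Also, the expectation of the actual $Y$ is the expected loss of the layer's recommendations in the block.

Lemma C.1(b) has the minimum inside the expectation. So for every fixed $(f,\eta)\in\Theta$ and any experts $e_t$ chosen in hindsight,

$$
R_k\le\frac1T\,\mathbb E\sum_t\Big[\sum_i\big(\ell_{t,i}(e_t)-\ell_{t,i}(a_t^*)\big)+\frac{4\kappa B}{\eta_{e_t}}1_{e_t\ne f}\Big]+\frac{3m\|\eta\|_1}{\omega_k}.\tag{7}
$$

Here $\ell_{t,i}(0)$ is the loss of the recommendation of layer $k-1$.

*Case $\mathcal H=\emptyset$.* Take $f=e_t=0$ and all step-sizes equal to $1/(dm)$. Then (7) gives $R_k\le R_{k-1}+O(1/\omega_k)$. Apply (6) to layer $k-1$, noting that $\lambda(1-\bar p(a^\circ))=V$.

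*Case $\mathcal H\ne\emptyset$.* Take $f=a^\circ$. For $a\in\mathcal H$, let $\eta_a$ be $\sqrt{\bar p(a)/\tau}$ rounded up to the grid. Set $\eta_0=\eta_f=\max_{a\in\mathcal H}\eta_a$, and set the remaining step-sizes to $1/(dm)$. Then

$$m\|\eta\|_1\le6V+4,\qquad\sum_{a\in\mathcal H}\bar p(a)\frac B{\eta_a}\le2V .$$

The definition of $\mathcal H$ gives $\eta_0\ge m/(\lambda\tau)$, so $B/\eta_0\le2\lambda$. Choose $e_t=0$ if $a_t^*\in A$, and $e_t=a_t^*$ otherwise. Then (7) gives

$$R_k\le R_{k-1}(A)+O\big(\kappa V+(V+1)/\omega_k\big),$$

and we apply (5) to layer $k-1$.

**Summing the layers.** In both cases, every even $k$ satisfies

$$R_k\le O\big((C+V)/\omega_k+\kappa(1+V)\big).$$

By (4) and $\omega_{k-1}=\omega_k/2$, so does every odd $k\ge3$. Finally, $\omega_1R_1\le1$ because $\omega_1\le1/m$. Hence

$$\bar R\le O\big(K(C+V)+\kappa(1+V)\big)=O(\log dm)(C+V).\qquad∎$$

**Lemma C.1.** *Consider a layer that is followed with probability $\omega$, on a fixed interval $I$ of rounds during which it is not reset. Let $e_i$ be its draws, and let $\chi_i$ indicate that it is followed on round $i$. Put $L_e=\sum_{i\in I}\ell_i(e)$ and $Y=\sum_{i\in I}\chi_i\ell_i(e_i)/\omega$.*

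*(a) For a slow layer, there are variables $\zeta_i\ge0$, not depending on $I$, with $\mathbb E\zeta_i\le4C/(m\omega)$, such that with probability at least $1-(d+2)\delta$,*

$$\sum_{i\in I}\ell_i(e_i)\le\min_eL_e+\frac{3\kappa}\gamma+\sum_{i\in I}\zeta_i .$$

*(b) If the layer starts $I$ at $u_f$ with a fixed $(f,\eta)\in\Theta$, then*

$$\mathbb EY\le\mathbb E\min_e\Big(L_e+\frac{4\kappa}{\eta_e}1_{e\ne f}\Big)+\frac{3|I|\,\|\eta\|_1}\omega .$$

*Proof.* Set $\hat\ell_i=0$ when $\chi_i=0$. Define

$$s_i=\frac1\omega\sum_e\eta_e\hat\ell_i(e),\qquad Z_e=\sum_{i\in I}\big(\hat\ell_i(e)-\ell_i(e)\big).$$

Then $s_i\ge0$, $\mathbb Es_i\le\|\eta\|_1/\omega$, and $\chi_i\ell_i(e_i)/\omega=\langle x_i,\hat\ell_i\rangle+s_i$.

The one-step OMD inequality for nonnegative losses is

$$
\langle\hat\ell_i,x_i-u_e\rangle\le D_\eta(u_e\|x_i)-D_\eta(u_e\|x_{i+1})+\frac12\sum_{e'}\eta_{e'}x_i(e')\hat\ell_i(e')^2 .
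$$

Its last term is at most $s_i/2$, because $x_i(e')\hat\ell_i(e')\le1/\omega$. Also $\langle\hat\ell_i,u_e\rangle\le\hat\ell_i(e)+s_i/2$, because $\delta\le\min_{e'}\eta_{e'}/2$. Summing over $I$ gives, for every $e$,

$$
Y\le L_e+Z_e+D_\eta(u_e\|x_{\rm start})+2\sum_{i\in I}s_i.\tag{8}
$$

For $\pi>0$ and $\ell\in[0,1]$ we have $\eta_e\ell/(\pi+\eta_e)\le\log(1+\eta_e\ell/\pi)$. Following Neu (2015), take $\pi=\omega x_i(e)$. The conditional expectation of $\exp(\eta_e\hat\ell_i(e))$ is then at most $1+\eta_e\ell_i(e)$. Therefore

$$\mathbb E\exp(\eta_eZ_e)\le1.\tag{9}$$

*(a)* The divergence in (8) is at most $\kappa/\gamma$. By (9), each $Z_e$ exceeds $\kappa/\gamma$ with probability at most $\delta$.

The inequality $\exp(-z)\le1-z+z^2/2$ for $z\ge0$, applied round by round, gives

$$\mathbb E\exp\Big(\gamma\sum_{i\in I}\ell_i(e_i)-\gamma Y-\frac{|I|\gamma^2}{2\omega}\Big)\le1 .$$

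Thus $\sum_{i\in I}\ell_i(e_i)\le Y+\kappa/\gamma+|I|\gamma/(2\omega)$, except with probability $\delta$. Take $\zeta_i=2s_i+\gamma/(2\omega)$, whose mean is at most $4d\gamma/\omega=4C/(m\omega)$.

*(b)* The divergence in (8) is zero for $e=f$. For $e\ne f$, it is at most $\kappa/\eta_e+1/\eta_f\le(\kappa+1)/\eta_e$.

Let $G=(\exp(\eta_fZ_f)-1)/\eta_f$. Then $G\ge Z_f$ and $G\ge-1/\eta_f\ge-1/\eta_e$, while $\mathbb EG\le0$ by (9). Hence (8) implies

$$
Y\le\min_e\Big(L_e+\frac{4\kappa}{\eta_e}1_{e\ne f}\Big)+G+\sum_{e\ne f}\Big(Z_e-\frac\kappa{\eta_e}\Big)_++2\sum_{i\in I}s_i .
$$

By (9), $\mathbb E(Z_e-\kappa/\eta_e)_+\le\delta/\eta_e\le\eta_e$. Taking expectations proves the claim. ∎

## D Proofs of Corollaries 4.1 and 4.2 and Theorem 4.3

**Corollary 4.1.** Let $C=\min\{m,\sqrt{dm}\}$, so that $\lambda=C$. A meta-learner that is not $C$-consistent already has regret above $C$ on the class. Otherwise, apply Theorem 4.1 with $p$ uniform on $s$ arms, for which

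$$V_{\tau,C}(p)\ge\tfrac12\min\{C,\ m\sqrt{s/\tau}\}.$$

For the upper bound, apply Theorem 4.2 either with this $C$, using $V_{\tau,C}(\bar p)\le C$, or with parameter 1, using $V_{\tau,1}(\bar p)\le m\sqrt{s/\tau}$. ∎

**Corollary 4.2.** For a $C$-consistent meta-learner, Theorem 4.1 with uniform $p$ gives

$$\rho\sqrt{dm}\ge\frac c2\min\big\{m,\ dm/C,\ m\sqrt{d/\tau}\big\}.$$

If $c_1<c^2/4$, the first and third terms are too large for this to hold. Hence $C\ge c\sqrt{dm}/(2\rho)$. ∎

**Theorem 4.3.** Fix $a\ge2$ and $\mu'\in(0,\mu_1)$. Let $\Delta=\mu_1-\mu'$ and $q=(1-\mu_a)/(1-\mu')$. Use blocks of one round. The i.i.d. losses of arm $a$ arise from the strategy that independently chooses the regime Bernoulli$(\mu')$ with probability $q$, and Bernoulli$(1)$ otherwise. Apply Theorem 3.1 with target Bernoulli$(\mu')$.

Let $\Lambda_b=P(r_b)/Q(r_b)$, so that $w_m=q/\max_{b\le m}\Lambda_b$. Under the i.i.d. law, $\Lambda_b$ is a positive martingale starting at 1. Ville's inequality gives $\mathbb E\log\max_b\Lambda_b\le1$.

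Let $N_{t,a}$ count the pulls of $a$ in task $t$. By Jensen's inequality, the target regime lasts throughout task $t$ with probability at least

$$
\mathbb E[w_m\Lambda_{m+1}]\ge q\exp\big(-1-\mathrm{kl}(\mu_a,\mu')\,\mathbb EN_{t,a}\big),
$$

where the expectations are under the i.i.d. law.

Now apply the Azuma–Hoeffding inequality to $\ell_{t,i}(a)-\ell_{t,i}(1)$, centered given the past and the current regime. The probability that the target regime lasts but arm $a$ fails to beat arm 1 by $m\Delta/2$ is at most $\exp(-m\Delta^2/8)$.

The learner's expected loss is unchanged, so it is at least that of arm 1. Let $\bar N_a=\frac1T\sum_t\mathbb EN_{t,a}$. Averaging over tasks and using Jensen's inequality again,

$$
m^\alpha\ge\frac{m\Delta}2\Big(q\exp\big(-1-\mathrm{kl}(\mu_a,\mu')\bar N_a\big)-\exp(-m\Delta^2/8)\Big).
$$

Thus $\mathrm{kl}(\mu_a,\mu')\bar N_a\ge(1-\alpha)\log m-O(1)$, with a constant independent of $m$ and $T$. Let $m\to\infty$ and then $\mu'\uparrow\mu_1$. ∎

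## E Proofs of Theorem 5.1 and its corollaries

**Theorem 5.1.** In each task, draw $z$ uniformly from $\{\pm1\}^n$. Before each round, let $\mu$ and $\Sigma$ be the mean and covariance of $z$ given the transcript so far. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most 8. The adversary uses

$$u=\Pi(z-\mu),$$

which has norm at most $2\sqrt n$.

Given the transcript, the next action is independent of $z$, and $u$ has mean zero. Averaging the density $1+\langle u,g\rangle$ over $z$ therefore gives 1. By induction, the transcript has the same law as under i.i.d. $\nu_0$.

Since $(1+r)\log(1+r)\le r+r^2$, the conditional mutual information between $z$ and the next observation is at most

$$\mathbb E\,g^\top\Pi\Sigma\Pi g\le8\,\mathbb E\|g\|_2^2.$$

Let $I_t=\mathbb E\sum_i\|g(x_{t,i},y_{t,i})\|_2^2$. By the chain rule, the expected posterior entropy of $z$ is at least $n\log2-8I_t$ throughout task $t$.

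We next bound this entropy from above. Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $\Sigma$, whose sum is at most $n$. The entropy of $z$ equals the differential entropy of $z/2$ plus an independent uniform vector on $[-\frac12,\frac12]^n$. Gaussians maximize entropy for a given covariance, so the posterior entropy is at most

$$
\frac n2\log\frac{2\pi e}{12}+\frac12\sum_j\log(1+3\sigma_j)\le0.38\,n+\frac32\operatorname{tr}(\Pi\Sigma).
$$

Here we bounded $\frac12\log(1+3\sigma)$ by $\frac32\sigma$ for $\sigma\le8$, and by $\frac{\log25}{16}\sigma$ for $\sigma>8$.

Combining the two entropy bounds gives, on every round of task $t$,

$$\mathbb E\langle z,u\rangle=\mathbb E\operatorname{tr}(\Pi\Sigma)\ge n/5-6I_t.$$

Averaging over rounds and tasks finishes the proof. ∎

In both corollaries we use the following consequence: if $\bar I\le n/120$, then the average of $\mathbb E\langle z_t,u_{t,i}\rangle$ is at least $3n/20$.

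**Corollary 5.1.** Let $n=d-1$, identify $\mathbb R^n$ with the first $n$ coordinates, and let $\epsilon=11R/m\le1/(4d)$. Under $\nu_u$, set

$$\ell=-\frac\epsilon{20}\mathbf e_d+\frac\zeta2,$$

where $\zeta$ has density $1-\frac{2d\epsilon}{\sqrt n}\langle u,\zeta\rangle$ with respect to the uniform law on the unit sphere. The mean loss vector is $-\frac\epsilon{20}\mathbf e_d-\epsilon u/\sqrt n$.

For $x\ne0$, put $v=x/\|x\|_2$. The observation is equivalent to $\langle\zeta,v\rangle$. Under $\nu_0$, the conditional mean of $\zeta$ given this value is $\langle\zeta,v\rangle v$. So the hypothesis of Theorem 5.1 holds with $g=-\frac{2d\epsilon}{\sqrt n}\langle\zeta,v\rangle v_{1:n}$, and

$$\mathbb E\|g\|_2^2=\frac{4d\epsilon^2}n(1-v_d^2)\le16\epsilon^2(1-x_d).$$

For $x=0$, take $g=0$. Under $\nu_0$, playing $x$ costs $\epsilon(1-x_d)/20$ more in expectation than playing $\mathbf e_d$. Hence $\bar I\le320\epsilon C$.

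Suppose that $\bar I\le n/120$. Against the adversary of Theorem 5.1, the learner's mean loss per round is still at least $-\epsilon/20$. The comparators $z_t/\sqrt n$ have mean loss per round at most $-3\epsilon/20$. Then $\bar R\ge\epsilon m/10>R$, a contradiction. Therefore $C\ge n/(38400\epsilon)=\Omega(dm/R)$. ∎

**Corollary 5.2.** Let $n=d/2$, and encode a path as $x=(x',x'')\in\{\pm1\}^n\times\{\pm1\}^n$. The loss vector $\pm\mathbf e_j$ gives opposite unit losses to the two edges of pair $j$, and zero loss to all other edges. Let $\epsilon=6R/(mn)\le1/(5n)$ and

$$\bar\ell_u=-\frac\epsilon{20}\mathbf 1-\epsilon\,(u,-u).$$

Since $\|\bar\ell_u\|_1\le4.1\,n\epsilon\le1$, some law $\nu_u$ on $\{\pm\mathbf e_j:j\in[d]\}$ has this mean.

The observation $y\in\{\pm1\}$ has probability $(1+y\langle\bar\ell_u,x\rangle)/2$. So the hypothesis of Theorem 5.1 holds with

$$g=-\frac{\epsilon y\,(x'-x'')}{1+y\langle\bar\ell_0,x\rangle},$$

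whose denominator is at least $1/2$. If $x$ has $k$ negative entries, then $\|g\|_2^2\le16\epsilon^2k$. Under $\nu_0$, such an $x$ costs $\epsilon k/10$ more in expectation than $\mathbf 1$. Hence $\bar I\le160\epsilon C$.

Suppose that $\bar I\le n/120$. Against the adversary of Theorem 5.1, the learner's mean loss per round is at least $-\epsilon n/10$. The paths $(z_t,-z_t)$ have mean loss per round at most $-3\epsilon n/10$. Then $\bar R\ge\epsilon mn/5>R$, a contradiction. Therefore $C\ge n/(19200\epsilon)=\Omega(d^2m/R)$. ∎
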